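# The Limits of Maximum von Neumann Entropy Kernel Completion: Sharp Minimax Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Farnia proposed completing a partially observed kernel matrix by maximizing its von Neumann entropy (VNE), and justified this rule through a game with the quantum log loss. We determine how much the rule loses and how much any other method could save. Suppose that a fraction $p$ of the entries of an arbitrary normalized kernel matrix may be observed. Over all non-adaptive sampling designs and all estimators, the minimax regret as $p\to0$ is

$$\log\frac1p-\log\log\frac1p+\log 2-1+o(1),$$

uniformly in the matrix size $n\ge 1/p$. Maximum VNE completion from randomly chosen rows attains this value, and adaptive queries can lower it by at most $\log 4+o(1)$. We also find the sharp constants for Rényi entropies of orders $1<\alpha\le2$, and the optimal rate for orders below one. Finally, for uniformly sampled entries, we prove that maximum VNE completion has regret at most $\log(e+1/p)$ on every kernel matrix. With this mask, no estimator does better by more than an additive constant, so the mask itself is suboptimal.

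## 1. Introduction

The entropy of a spectrum measures how many directions a data set effectively occupies. An $n\times n$ kernel matrix $K$ with unit diagonal defines a density matrix $\rho=K/n$, whose *von Neumann entropy* is

$$S(\rho)=-\mathrm{Tr}(\rho\log\rho).$$

Its exponential is the Vendi score, a common measure of diversity [1].

When only some entries of $K$ are known, Wu and Farnia [2] propose selecting the consistent density matrix of largest entropy. They give this *Max-VNE principle* a minimax interpretation and extend it to Rényi entropies. Their experiments apply it at orders one and two, with a random tenth of the entries observed.

The minimax interpretation says that the rule is the best response to a given ambiguity set. It does not bound the regret, that is, the excess loss over a decision maker who knows $K$. With no observations, the regret can be $\log n$. How small can it be made by observing a fraction $p$ of the entries, and could another estimator or another choice of entries do better?

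In this paper, we answer these questions without assumptions on rank, incoherence or spectral decay. We state the results for the *regret factor*, which at order one is the exponential of the regret. For the maximum entropy rule, the same bounds describe the average factor by which the completion inflates the Vendi score. The worst-case factors as $p\to0$ are as follows, where $c_\alpha$ is explicit.

| Entropy order | Best non-adaptive design and estimator | Uniform mask, best estimator |
|---|---|---|
| $0<\alpha<1$ | $\Theta(1/p)$ | $\Omega(1/p)$ |
| $\alpha=1$ | $\dfrac{2/e+o(1)}{p\log(1/p)}$ | $\Theta(1/p)$ |
| $1<\alpha<2$ | $(c_\alpha+o(1))\,p^{-1/\alpha}$ | $\Theta(1/p)$ |
| $\alpha=2$ | $(1+o(1))/\sqrt{2p}$ | $\Theta(1/p)$ |

Maximum entropy completion attains every upper bound in the table. For $1\le\alpha\le2$, it is therefore optimal down to the leading constant when paired with the right design, which is to observe whole rows. Adaptivity gains at most a constant factor. In contrast, the uniform mask loses a logarithmic factor at order one and a factor of order $p^{-1/2}$ at order two.

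## 2. Related Work

The game-theoretic view of maximum entropy is due to Topsøe [3] and to Grünwald and Dawid [4], and [2] develops it for kernel matrices. Henrion [5] uses entropy maximization to test the feasibility of semidefinite completion problems. Sreekumar and Weinberger [6] bound the quantum relative entropy of predictors built from independent data points. Ospanov and Farnia [7] relate Nyström estimates to a truncated Vendi score. We know of no earlier dimension-free bound on the relative entropy cost of missing kernel entries.

Exact matrix completion concerns incoherent low-rank matrices [8], for which the optimal sampling order was recently reached [9]. Khetan and Oh [10] estimate spectral sums of low-rank matrices from sampled entries. For arbitrary bounded positive semidefinite matrices, Chatterjee [11] bounds the mean squared entrywise error. That error does not control our regret: replacing a kernel with $\sqrt n$ equal clusters by the identity has vanishing mean squared error but regret $\frac12\log n$. Our analysis of the uniform mask follows the dual certificate approach of [8]. It controls a trace exponential [12] in place of an operator norm, which avoids any dependence on $n$.

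Random block kernels are established hard instances for kernel query complexity [13, 14, 15]. We add random signs, which make the Bayes rule explicit and lead to sharp constants. For the upper bound, we use an inequality version of the formula for the expected Nyström residual under determinantal sampling [16, 17]. We prove it with the concave-iteration idea of Chen, Epperly, Tropp and Webber [18].

## 3. Preliminaries

### 3.1 Kernel Matrices and Their Completions

Let $\mathcal E_n$ be the set of real positive semidefinite $n\times n$ matrices with unit diagonal. For $K\in\mathcal E_n$, write $\rho=K/n$. Logarithms are natural. We set $S_1=S$ and $S_\alpha(\rho)=\frac1{1-\alpha}\log\mathrm{Tr}\rho^\alpha$ for $\alpha\ne1$. The Vendi score of order $\alpha$ is $e^{S_\alpha(\rho)}$.

A set $\Omega$ of unordered pairs of distinct indices defines the ambiguity set

$$\Gamma_\Omega=\{X/n:\ X\in\mathcal E_n,\ X_{ij}=K_{ij}\text{ for all }\{i,j\}\in\Omega\}.$$

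The *maximum entropy completion* $\rho^\star$ of order $\alpha$ maximizes $S_\alpha$ over $\Gamma_\Omega$.

### 3.2 Losses and Generalized Entropies

We use the losses of [2] generated by $t\log t$ and $\pm t^\alpha$. Let $L_1(\rho,\sigma)=-\mathrm{Tr}(\rho\log\sigma)$, and for $\alpha\ne1$ let

$$L_\alpha=\mathrm{sgn}(1-\alpha)\,T_\alpha,\qquad T_\alpha(\rho,\sigma)=\alpha\,\mathrm{Tr}(\rho\sigma^{\alpha-1})+(1-\alpha)\mathrm{Tr}\,\sigma^\alpha .$$

For $\alpha\le1$, the loss is $+\infty$ unless the range of $\sigma$ contains that of $\rho$.

Each loss is affine in $\rho$ and lower semicontinuous in $\sigma$. By Klein's inequality, it is minimized at $\sigma=\rho$. The minimum $H_\alpha(\rho)$ equals $S(\rho)$ for $\alpha=1$ and $\mathrm{sgn}(1-\alpha)\mathrm{Tr}\rho^\alpha$ otherwise, so it increases with $S_\alpha(\rho)$. The excess log loss is the quantum relative entropy $D(\rho\Vert\sigma)$.

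## 4. Minimax Limits of Kernel Completion

### 4.1 Observation Model and Regret

A *procedure* queries a set $\Omega$ of entries of $K$ and outputs a density matrix $\sigma$. It may be randomized, and its output need not agree with the observations. It has *budget* $p\in(0,1)$ if $\mathbb E|\Omega|\le p\binom n2$ for every $K$. It is *non-adaptive* if $\Omega$ is drawn independently of $K$.

**Definition 1 (Regret and Inflation Factors).** The regret factor of a procedure on $K$ is

$$R_1(K)=\exp\mathbb E\,D(\rho\Vert\sigma),\qquad R_\alpha(K)=\left(\frac{\mathbb E\,T_\alpha(\rho,\sigma)}{\mathrm{Tr}\rho^\alpha}\right)^{1/(1-\alpha)}\quad(\alpha\neq1),$$

with $R_\alpha=\infty$ if $\mathbb E\,T_\alpha\le0$. The inflation factor of a sampling design is

$$J_1(K)=\exp\mathbb E\,[S(\rho^\star)-S(\rho)],\qquad J_\alpha(K)=\left(\frac{\mathbb E\,\mathrm{Tr}(\rho^\star)^\alpha}{\mathrm{Tr}\rho^\alpha}\right)^{1/(1-\alpha)}\quad(\alpha\neq1).$$

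Thus $R_\alpha$ compares the expected loss with the least possible loss, on the scale of the Vendi score. The factor $J_\alpha$ is the power mean of order $1-\alpha$ of the ratio between the completed and true Vendi scores.

**Lemma 1.** *If the procedure outputs $\rho^\star$, then $R_\alpha(K)\le J_\alpha(K)$.*

*Proof.* See Appendix A.1. ∎

We prove lower bounds for $R_\alpha$ and upper bounds for $J_\alpha$. For the maximum entropy rule, each bound then applies to both. Define

$$\Psi_1(p)=\frac{2}{e\,p\log(1/p)},\qquad \Psi_\alpha(p)=\alpha^{-1/(\alpha-1)}\left(\frac{2(\alpha-1)}{p}\right)^{1/\alpha}\quad(1<\alpha\le2).$$

Asymptotic statements refer to $p\to0$ with $\alpha$ fixed. They are uniform in $n$, in $K$ and in the procedure.

### 4.2 A Lower Bound for All Procedures

**Theorem 1 (Minimax Lower Bound).** *Let $n\ge1/p$, and consider any procedure with budget $p$.*

1. *If $1\le\alpha\le2$ and the procedure is non-adaptive, then $\sup_K R_\alpha(K)\ge(1-o(1))\Psi_\alpha(p)$.*
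2. *If $1\le\alpha\le2$, then even with adaptive queries, $\sup_K R_\alpha(K)\ge(1-o(1))\Psi_\alpha(4p)$.*
3. *If $0<\alpha<1$, then even with adaptive queries, $\sup_K R_\alpha(K)\ge 2^{-1/(1-\alpha)}/(5p)$.*

*Proof.* See Appendix A.2. ∎

The hard instances are cosine-similarity matrices of signed coordinate vectors. Their clusters are small enough that most points are never compared with another member of their own cluster.

### 4.3 Optimality of Maximum Entropy Completion

*Row sampling* selects each index independently with probability $s=1-\sqrt{1-p}$ and observes the selected rows. It is non-adaptive and observes each pair with probability exactly $p$.

**Theorem 2 (Matching Upper Bound).** *Under row sampling, the following hold for every $n$ and every $K\in\mathcal E_n$.*

1. *At order one,*
$$J_1(K)\le\inf_{w>0}\Big(e^w+\frac1{esw}\Big)\le(1+o(1))\Psi_1(p).$$
2. *For $1<\alpha\le2$, $J_\alpha(K)\le(1+o(1))\Psi_\alpha(p)$.*
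3. *For $0<\alpha<1$, $J_\alpha(K)\le(1+s^{\alpha-1})^{1/(1-\alpha)}=(2+o(1))/p$.*

*Proof.* See Appendix A.3. ∎

**Corollary 1 (Minimax Regret for the Quantum Log Loss).** *For $n\ge1/p$, the infimum over non-adaptive procedures with budget $p$ satisfies*

$$\inf\ \sup_{K\in\mathcal E_n}\mathbb E\,D(\rho\Vert\sigma)=\log\frac1p-\log\log\frac1p+\log2-1+o(1).$$

*Max-VNE completion with row sampling attains this value. Allowing adaptive procedures lowers it by at most $\log4+o(1)$.*

*Proof.* Combine Lemma 1 with Theorems 1 and 2, and take logarithms. ∎

## 5. Application to Uniformly Masked Kernels

The experiments in [2] hide entries at random. We model this by the *uniform mask*, which observes each pair independently with probability $p$.

**Theorem 3 (Uniform Mask).** *Under the uniform mask, the following hold.*

1. *For every $n$, $p$ and $K\in\mathcal E_n$,*
$$J_1(K)\le e+\frac1p,\qquad J_2(K)\le\frac1p,\qquad J_\alpha(K)\le\frac{6^{1/(\alpha-1)}}p\quad(1<\alpha<2).$$
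2. *If $n\ge1/p$ and $0<\alpha\le2$, then every estimator has $\sup_K R_\alpha(K)\ge 2/(9p)$.*

*Proof.* See Appendix A.4. ∎

At the rate $p=0.1$ used in [2], Max-VNE completion therefore inflates the Vendi score by a factor below $13$ in geometric mean. This holds for every normalized kernel and every number of data points.

As $p\to0$, changing the estimator can improve the worst-case factor at orders $1\le\alpha\le2$ only by a constant. Changing the mask to row sampling improves it by $\Theta(\log(1/p))$ at order one and by $\Theta(p^{-1/2})$ at order two.

**Remark 1 (Scope).** The upper bounds concern the exact maximum entropy program, not the low-rank parametrization used to implement it in [2]. The separation between the two designs is asymptotic, and our bounds do not rank them at $p=0.1$. We do not determine the leading constant for adaptive procedures, for the uniform mask, or for $\alpha<1$. Orders $\alpha>2$ are not treated.

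## Appendix A. Proofs

Write $\tau=\frac1n\mathrm{Tr}$ and $X=n\rho^\star$, and let $\mathbf e_i$ denote the coordinate vectors. Then

$$\log J_1=\tau(K\log K)-\mathbb E\,\tau(X\log X),\qquad J_\alpha^{\alpha-1}=\frac{\tau(K^\alpha)}{\mathbb E\,\tau(X^\alpha)}.$$

We use the standard facts that $M\mapsto\mathrm{Tr}f(M)$ is convex when $f$ is convex, and monotone when $f$ is increasing.

### A.1 Proof of Lemma 1

This is the classical argument of [3, 4]. For $0<t<1$, the matrix $\rho_t=(1-t)\rho^\star+t\rho$ lies in $\Gamma_\Omega$. Hence

$$
\begin{aligned}
H_\alpha(\rho^\star)\ge H_\alpha(\rho_t)&=(1-t)L_\alpha(\rho^\star,\rho_t)+tL_\alpha(\rho,\rho_t)\\
&\ge(1-t)H_\alpha(\rho^\star)+tL_\alpha(\rho,\rho_t).
\end{aligned}
$$

So $L_\alpha(\rho,\rho_t)\le H_\alpha(\rho^\star)$. Letting $t\to0$ gives $L_\alpha(\rho,\rho^\star)\le H_\alpha(\rho^\star)$ by lower semicontinuity. Taking expectations proves the lemma. ∎

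### A.2 Proof of Theorem 1

Fix an integer $q\ge1$ and put $k=n/q$. Draw independent uniform labels $z_i\in\{1,\dots,q\}$ and signs $\epsilon_i\in\{\pm1\}$, and set

$$K_{ij}=\epsilon_i\epsilon_j\mathbf 1\{z_i=z_j\}.$$

This is the Gram matrix of the vectors $\epsilon_i\mathbf e_{z_i}$. It lies in $\mathcal E_n$ and has rank at most $q$.

Run the procedure on $K$, and let $G$ be the graph of queried pairs with a nonzero answer. Let $c_v$ be the size of the component of $v$ in $G$. Let $c=c_v$ for an independent uniformly random vertex $v$.

**Lemma 2.** *For every $\alpha>0$,*

$$\sup_K R_\alpha(K)\ge\frac{k}{(\mathbb E\,c^{\alpha-1})^{1/(\alpha-1)}},$$

*where the denominator is read as $\exp\mathbb E\log c$ when $\alpha=1$.*

*Proof.* Condition on the internal randomness and all answers, and let $\bar K$ be the conditional mean of $K$. Within a component of $G$, every entry is known, since it is the product of the answers along a path.

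Flipping all signs in one component preserves the prior and every answer. It also negates all entries between that component and its complement. Therefore $\bar K$ vanishes between components. Its diagonal blocks have rank one, and its nonzero eigenvalues are the component sizes.

Since the loss is affine in the state,

$$\mathbb E L_\alpha(\rho,\sigma)=\mathbb E L_\alpha(\bar K/n,\sigma)\ge\mathbb E H_\alpha(\bar K/n).$$

The right side is $\log n-\mathbb E\log c$ for $\alpha=1$, and $\mathrm{sgn}(1-\alpha)\,n^{1-\alpha}\,\mathbb E c^{\alpha-1}$ otherwise. Some $K$ in the support of the prior has expected loss at least this large. That matrix has $S_\alpha(\rho)\le\log q$, and substituting in Definition 1 gives the claim. ∎

**Lemma 3.** *We have $\mathbb E[1-1/c]\le\beta k$, where $\beta=p/2$ for non-adaptive procedures and $\beta=2p$ for arbitrary procedures.*

*Proof.* The sum $\sum_v(1-1/c_v)$ is $n$ minus the number of components, so it is at most the number of edges of $G$. For a non-adaptive procedure, the expected number of edges is $\mathbb E|\Omega|/q\le pkn/2$. This proves the first case.

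For an arbitrary procedure, fix $v$ and let $d_v$ be the number of queries involving $v$. Condition on all randomness except $z_v$. Consider the auxiliary run in which queries involving $v$ are answered by zero and all other queries are answered truthfully. This run does not depend on $z_v$. List the distinct labels of the vertices compared with $v$ in it as $a_1,\dots,a_t$, in order of first appearance.

The true run agrees with the auxiliary run until $v$ is first compared with a vertex of label $z_v$. Hence $c_v>1$ with conditional probability $t/q$. If $z_v=a_j$, then $d_v\ge j$. If $z_v$ is not in the list, then $d_v\ge t$. The conditional mean of $d_v$ is thus at least

$$\frac1q\Big(\frac{t(t+1)}2+(q-t)t\Big)\ge\frac t2 .$$

It follows that $\mathbb P(c_v>1)\le2\,\mathbb E d_v/q$. Averaging over $v$ gives

$$\mathbb E[1-1/c]\le\mathbb P(c>1)\le\frac{4\,\mathbb E|\Omega|}{nq}\le2pk.\qquad∎$$

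**Orders $1\le\alpha\le2$.** Let $\ell(t)=\log t$ if $\alpha=1$, and $\ell(t)=t^{\alpha-1}-1$ otherwise. The function $t\ell(t)$ is convex and vanishes at $1$, so $t\ell(t)/(t-1)$ is increasing. Also $\ell'\le1$ on $[1,\infty)$. Treating $c\le b$ and $c>b$ separately, we obtain for every $b>1$

$$\ell(c)\le\Big(1-\frac1c\Big)\frac{b\,\ell(b)}{b-1}+(c-b)_+ .$$

Assume $k\ge1$ and take $b=1+k+k^{3/4}$. Each component lies in one label class, so $c\le1+Y$ with $Y\sim\mathrm{Bin}(n-1,1/q)$. Here $\mathbb EY\le k$ and $\mathbb E(Y-\mathbb EY)^4\le3k^2+k$. Therefore

$$\mathbb E(c-b)_+\le k^{-9/4}\,\mathbb E(Y-\mathbb EY)^4\le4k^{-1/4}.$$

By Lemma 3, as $k\to\infty$,

$$\mathbb E\,\ell(c)\le(1+o(1))\,\beta k\,\ell(k)+o(1).\tag{1}$$

Choose $q=\lceil n/k_0\rceil$, where

$$k_0=\frac1{\beta\log(1/\beta)}\quad(\alpha=1),\qquad k_0=\Big(\frac{\alpha-1}\beta\Big)^{1/\alpha}\quad(\alpha>1).$$

Then $k_0\to\infty$ and $k_0/n\le pk_0\to0$, so $k=(1+o(1))k_0$. Inequality (1) gives $\mathbb E\log c\le1+o(1)$ for $\alpha=1$, and $\mathbb Ec^{\alpha-1}\le\alpha+o(1)$ for $\alpha>1$. In both cases, Lemma 2 yields

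$$\sup_KR_\alpha(K)\ge(1-o(1))\Psi_\alpha(2\beta).$$

The two values of $\beta$ give items 1 and 2.

**Orders $\alpha<1$.** Take $\beta=2p$ and $q=\lceil4pn\rceil\le5pn$. Then $k\ge1/(5p)$ and

$$\mathbb Ec^{\alpha-1}\ge\mathbb E[1/c]\ge1-\beta k\ge\tfrac12.$$

Lemma 2 gives item 3. ∎

### A.3 Proof of Theorem 2

Let $A$ be the set of selected indices, and put $\phi_i=K^{1/2}\mathbf e_i$. These unit vectors have Gram matrix $K$ and satisfy $\sum_i\phi_i\phi_i^\top=K$. Let $P$ be the orthogonal projection onto $\mathrm{span}\{\phi_i:i\in A\}$. The Nyström approximation

$$N=K^{1/2}PK^{1/2}=K_{:,A}\,K_{A,A}^{+}\,K_{A,:}$$

satisfies $0\preceq N\preceq K$ and has rank at most $|A|$. Write $r_i=1-N_{ii}=\|(I-P)\phi_i\|^2$.

**Lemma 4.** *For every convex $f$ on $[0,\infty)$ with $f(0)=0$,*

$$\mathrm{Tr}f(X)\ge\mathrm{Tr}f(N)+\sum_if(r_i).$$

*Proof.* The matrices $X$ and $K$ have the same rows in $A$. They thus have the same Nyström approximation, and $X\succeq N$.

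We follow the usual proof of Rotfel'd's trace inequality. Put $C=[\,N^{1/2}\ \ (X-N)^{1/2}\,]$. Then $X=CC^\top$ has the same nonzero eigenvalues as $C^\top C$, whose diagonal blocks are $N$ and $X-N$. For any orthonormal basis $(u_j)$, Jensen's inequality gives

$$\mathrm{Tr}f(C^\top C)\ge\sum_jf(u_j^\top C^\top Cu_j).$$

Use an eigenbasis of $N$ in the first block and the coordinate basis in the second. ∎

**Lemma 5.** *We have $\mathbb E[K-N]\preceq K(I+sK)^{-1}$. Equivalently, $\mathbb EN\succeq g(K)$, where $g(\lambda)=s\lambda^2/(1+s\lambda)$.*

*Proof.* For $Q\succeq0$, define

$$\Phi_j(Q)=Q-\frac{s\,Q\phi_j\phi_j^\top Q}{1+s\,\phi_j^\top Q\phi_j}.$$

This map is monotone and concave in the semidefinite order, because

$$x^\top\Phi_j(Q)x=\min_{a\in\mathbb R}\big\{(x-a\phi_j)^\top Q(x-a\phi_j)+a^2/s\big\}.$$

Let $Q_j$ project onto the orthogonal complement of $\{\phi_i:i\in A,\ i\le j\}$. Condition on $Q_{j-1}=Q$, and put $u=\phi_j^\top Q\phi_j\le1$. The conditional mean of $Q_j$ is $Q-sQ\phi_j\phi_j^\top Q/u$ if $u>0$, and $Q$ if $u=0$. In either case it is at most $\Phi_j(Q)$. By concavity, $\mathbb EQ_j\preceq\Phi_j(\mathbb EQ_{j-1})$.

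For $B\succ0$, the Sherman–Morrison formula gives $\Phi_j(B^{-1})=(B+s\phi_j\phi_j^\top)^{-1}$. Starting from $Q_0=I$, monotonicity and induction give

$$\mathbb E[I-P]=\mathbb EQ_n\preceq(I+sK)^{-1}.$$

Multiplying on both sides by $K^{1/2}$ completes the proof. ∎

**Order one.** Put $\xi=\tau(K-N)=\frac1n\sum_ir_i$. Lemma 4 and Jensen's inequality give

$$\tau(X\log X)\ge\tau(N\log N)+\xi\log\xi.$$

Nonnegativity of $D(N/\mathrm{Tr}N\,\Vert\,K/n)$ gives

$$\tau(N\log N)\ge\tau(N\log K)+(1-\xi)\log(1-\xi),$$

which also holds when $N=0$. Here $\log K$ is taken on the range of $K$, which contains the ranges of $N$ and $K-N$. With $h$ the binary entropy, we obtain

$$\tau(K\log K)-\tau(X\log X)\le\tau\big((K-N)\log K\big)+h(\xi).\tag{2}$$

Fix $w>0$ and put $\gamma=-w-\log(esw)$. The inequality $\log(sw\lambda)\le sw\lambda-1$ says that $\log\lambda\le w(1+s\lambda)+\gamma$. Since $K-N\succeq0$, the right side of (2) is at most

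$$w\,\tau\big((K-N)(I+sK)\big)+\gamma\xi+h(\xi).$$

By Lemma 5, the first term has expectation at most $w\,\tau(K)=w$. The remaining terms sum to at most $\log(1+e^\gamma)$ for every $\xi\in[0,1]$. Hence

$$J_1\le e^w(1+e^\gamma)=e^w+\frac1{esw}.$$

Taking $w=\log(1/s)-2\log\log(1/s)$ and using $s=(1+o(1))p/2$ proves item 1.

**Orders $1<\alpha\le2$.** Define

$$y=\mathbb E\tau(N),\qquad x=y/s,\qquad W=\mathbb E\tau(N^\alpha),\qquad Z=\mathbb E\tau(X^\alpha).$$

Lemma 4 and Jensen's inequality give $Z\ge W+(1-y)^\alpha$. Since $\mathbb E\,\mathrm{rank}\,N\le sn$, Hölder's inequality gives $y\le W^{1/\alpha}s^{1-1/\alpha}$. Thus

$$Z\ge sx^\alpha+(1-y)^\alpha.\tag{3}$$

Let $\lambda_j$ be the eigenvalues of $K$. By Lemma 5,

$$x\ge\sum_j\frac{\lambda_j}n\cdot\frac{\lambda_j}{1+s\lambda_j},\qquad Z\ge\tau\big((\mathbb EN)^\alpha\big)\ge\tau\big(g(K)^\alpha\big).\tag{4}$$

Fix $\delta>0$ and split the eigenvalues into two groups. If $s\lambda_j\le\delta$, then $\lambda_j\le(1+\delta)\lambda_j/(1+s\lambda_j)$. The weights $\lambda_j/n$ sum to one and $t^{\alpha-1}$ is concave. By the first bound in (4), these eigenvalues therefore contribute at most $((1+\delta)x)^{\alpha-1}$ to $\tau(K^\alpha)$. If $s\lambda_j>\delta$, then $\lambda_j\le(1+1/\delta)g(\lambda_j)$, and the second bound in (4) applies. Together,

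$$\tau(K^\alpha)\le(1+\delta)^{\alpha-1}x^{\alpha-1}+(1+1/\delta)^\alpha Z.\tag{5}$$

Let

$$a=\max_{t\ge0}\frac{t^{\alpha-1}}{1+st^\alpha}=\frac1\alpha\Big(\frac{\alpha-1}s\Big)^{(\alpha-1)/\alpha}.$$

By homogeneity and (3),

$$x^{\alpha-1}(1-y)\le a\big(sx^\alpha+(1-y)^\alpha\big)\le aZ.$$

Also $x^{\alpha-1}y=sx^\alpha\le Z$. So $x^{\alpha-1}\le(a+1)Z$, and (5) becomes

$$J_\alpha^{\alpha-1}\le(1+\delta)^{\alpha-1}(a+1)+(1+1/\delta)^\alpha.$$

As $p\to0$ we have $a\to\infty$. With $\delta=a^{-1/4}$, the right side is $(1+o(1))a$. Since $a^{1/(\alpha-1)}=\Psi_\alpha(2s)$, item 2 follows.

**Orders $\alpha<1$.** Lemma 4 with $f(t)=-t^\alpha$, together with $N\preceq K$, gives

$$\mathrm{Tr}X^\alpha\le\mathrm{Tr}K^\alpha+\sum_ir_i^\alpha.$$

Let $\tilde r_i\ge r_i$ be the squared distance from $\phi_i$ to $\mathrm{span}\{\phi_j:j\in A\setminus\{i\}\}$. It is independent of the event $i\in A$.

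For $i\in A$ and any coefficients $(t_j)$, we have $\|\sum_{j\in A}t_j\phi_j\|^2\ge t_i^2\tilde r_i$. This means that $K_{A,A}\succeq\tilde r_i\mathbf e_i\mathbf e_i^\top$. Operator monotonicity of $t^\alpha$ gives $((K_{A,A})^\alpha)_{ii}\ge\tilde r_i^\alpha$. Therefore

$$s\,\mathbb E\sum_i\tilde r_i^\alpha=\mathbb E\sum_{i\in A}\tilde r_i^\alpha\le\mathbb E\,\mathrm{Tr}(K_{A,A})^\alpha=\mathbb E\,\mathrm{Tr}\Big(\sum_{i\in A}\phi_i\phi_i^\top\Big)^\alpha\le s^\alpha\,\mathrm{Tr}K^\alpha,$$

where the last step uses concavity. Thus $\mathbb E\,\mathrm{Tr}X^\alpha\le(1+s^{\alpha-1})\mathrm{Tr}K^\alpha$, which is item 3. ∎

### A.4 Proof of Theorem 3

Put $\Delta=\mathbb E\,\tau(X\log X)\ge0$ and $\bar X=\mathbb EX$.

**Lemma 6.** *Under the uniform mask, for all deterministic symmetric matrices $F$ and $B$,*

$$\Delta\ge\tau(\bar XB)+\tau(KF)-\frac7{12p}\tau(F^2)-\log\tau(e^{B+F}).$$

*Proof.* We construct a substitute for $F$ that uses only observed positions. For $i<j$, let

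$$V_{ij}=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top,\qquad w_{ij}=\operatorname{arsinh}(F_{ij}/p),\qquad Y_{ij}=\mathbf 1\{\{i,j\}\in\Omega\}\,w_{ij}V_{ij}.$$

Note that $V_{ij}^2=\mathbf e_i\mathbf e_i^\top+\mathbf e_j\mathbf e_j^\top$. Define

$$M=\mathrm{diag}(F)+\sum_{i<j}\Big(Y_{ij}-p(\cosh w_{ij}-1)V_{ij}^2\Big).$$

This matrix is supported on $\Omega$ and the diagonal, so $\tau(XM)=\tau(KM)$. The Gibbs variational inequality then gives

$$\tau(X\log X)\ge\tau(XB)+\tau(KM)-\log\tau(e^{B+M}).\tag{6}$$

*The exponential term.* We use a consequence of Lieb's concavity theorem, obtained by iterating [12, Corollary 3.3]. For a fixed symmetric $C$ and independent bounded random symmetric matrices $Y_{ij}$,

$$\mathbb E\,\mathrm{Tr}\exp\Big(C+\sum Y_{ij}\Big)\le\mathrm{Tr}\exp\Big(C+\sum\log\mathbb Ee^{Y_{ij}}\Big).$$

In our case,

$$\log\mathbb Ee^{Y_{ij}}\preceq\mathbb Ee^{Y_{ij}}-I=F_{ij}V_{ij}+p(\cosh w_{ij}-1)V_{ij}^2.$$

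The last term cancels the diagonal correction in $M$. Hence

$$\mathbb E\,\tau(e^{B+M})\le\tau(e^{B+F}).\tag{7}$$

*The linear term.* Since $K_{ii}=1$ and $|K_{ij}|\le1$,

$$
\begin{aligned}
\mathrm{Tr}(KF)-\mathbb E\,\mathrm{Tr}(KM)&=2p\sum_{i<j}\big[K_{ij}(\sinh w_{ij}-w_{ij})+\cosh w_{ij}-1\big]\\
&\le2p\sum_{i<j}\big(e^{|w_{ij}|}-1-|w_{ij}|\big).
\end{aligned}
$$

For $w\ge0$, we claim that $e^w-1-w\le\frac7{12}\sinh^2w$. In the series on the left, bound each odd power by $w^{2j+1}\le(w^{2j}+w^{2j+2})/2$. The resulting coefficient of $w^2$ is $7/12$. For $j\ge2$, the coefficient of $w^{2j}$ is at most $(j+2)/(2j)!$. The coefficient of $w^{2j}$ in $\sinh^2w$ is $2^{2j-1}/(2j)!$, and $j+2\le\frac7{12}2^{2j-1}$ for $j\ge2$. This proves the claim.

Since $\sinh w_{ij}=F_{ij}/p$, we conclude that

$$\mathbb E\,\tau(KM)\ge\tau(KF)-\frac7{12p}\tau(F^2).\tag{8}$$

Take expectations in (6), apply Jensen's inequality to the logarithm, and use (7) and (8). ∎

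**Order one.** Write $\log_+t=\log\max\{t,1\}$. Apply Lemma 6 with $B=0$ and $F=\log_+(epK)$. Since $(\log_+t)^2\le4t/e^2$ and $\tau(K)=1$,

$$\tau(KF)\ge\tau(K\log K)+\log(ep),\qquad\tau(F^2)\le\frac{4p}e,\qquad\tau(e^F)\le1+ep.$$

Using $7/(3e)<1$, we obtain

$$\log J_1=\tau(K\log K)-\Delta\le\log\Big(1+\frac1{ep}\Big)+\frac7{3e}\le\log\Big(e+\frac1p\Big).$$

**Order two.** Counting only the diagonal and the observed entries gives

$$\mathbb E\,\mathrm{Tr}X^2\ge n+p\sum_{i\ne j}K_{ij}^2\ge p\,\mathrm{Tr}K^2.$$

Hence $J_2\le1/p$.

**Orders $1<\alpha<2$.** Put $U=K-\bar X$ and $Z=\mathbb E\tau(X^\alpha)$. Lemma 6 with $F=-B=\frac{6p}7U$ gives $\tau(U^2)\le7\Delta/(3p)$. Also $\tau(|U|)\le2$.

Jensen's inequality, with each eigenvalue $\lambda$ of $X$ weighted by $\lambda/n$, gives $Z\ge e^{(\alpha-1)\Delta}\ge(e\Delta)^{\alpha-1}$. By Hölder's inequality,

$$\tau(|U|^\alpha)\le\tau(|U|)^{2-\alpha}\,\tau(U^2)^{\alpha-1}\le2p^{1-\alpha}Z.$$

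Convexity gives $\tau(\bar X^\alpha)\le Z$ and

$$\tau(K^\alpha)\le2^{\alpha-1}\big(\tau(\bar X^\alpha)+\tau(|U|^\alpha)\big)\le6p^{1-\alpha}Z.$$

This completes item 1.

**The lower bound.** Use the prior of Appendix A.2 with $q=\lceil2pn\rceil$. Since $pn\ge1$, we have $\frac13\le pk\le\frac12$.

There are at most $n^j$ simple paths with $j$ edges starting at a given vertex. Each lies in $G$ with probability $(p/q)^j$. Hence

$$\mathbb Ec\le\sum_{j\ge0}(pk)^j=\frac1{1-pk}.$$

For $\alpha\le2$, the power mean in Lemma 2 is at most $\mathbb Ec$. Therefore

$$\sup_KR_\alpha(K)\ge k(1-pk)\ge\frac2{9p},$$

which proves item 2. ∎
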